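# The Smoothed Complexity of the Minimum Covariance Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ points in $\mathbb R^d$, Wang and Xie approximate the minimum covariance determinant (MCD) objective within a factor $e^\varepsilon$ with running-time exponent $O(d/\varepsilon)$. Known exact algorithms have exponents of order $d^2$. We ask how the cost of accuracy behaves when the data contain noise, and show that it stops growing at $\varepsilon=d^{-1/2}$. We give a deterministic algorithm that solves every instance exactly. When arbitrary standardized data receive Gaussian noise of standard deviation $\sigma\le1$ and a fixed fraction of the points is trimmed, it runs in time $n^{O(d^{3/2}/\sigma^3)}$ with high probability. A reduction from sparse densest subgraph shows that the power $3/2$ is optimal under a quantitative form of Feige's random 3SAT hypothesis. Under the same hypothesis, the exponent $d/\varepsilon$ is optimal, up to a factor $d^{o(1)}$, for $\varepsilon=d^{-\alpha}$ with $0<\alpha\le1/2$.

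**Keywords.** Minimum covariance determinant, smoothed analysis, exact algorithms, approximation–complexity tradeoff, densest subgraph.

## 1 Introduction

### 1.1 Problem formulation

Given $v_1,\dots,v_n\in\mathbb R^d$, call $S\subseteq[n]$ feasible if $|S|=h$. Its mean and covariance are

$$\bar v_S=\frac1h\sum_{i\in S}v_i,\qquad C_S=\frac1h\sum_{i\in S}(v_i-\bar v_S)(v_i-\bar v_S)^\top .$$

The MCD problem asks for a feasible subset minimizing $v(S)=\det(C_S)^{1/d}$. We denote the minimum by $v^\star$.

Fix $\gamma\in(0,1/2]$. A *perturbed instance* has the form

$$v_i=u_i+\sigma g_i,\qquad \sum_{i=1}^n\|u_i\|^2\le nd,\qquad 0<\sigma\le1,\qquad \gamma n\le h\le(1-\gamma)n. \tag{1}$$

The points $u_i$ are otherwise arbitrary, and the $g_i$ are independent standard Gaussian vectors. The normalization holds whenever each coordinate of the unperturbed data is standardized. We ask how much more an exact solution of (1) costs than an approximate one.

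### 1.2 Applications

MCD solutions define ellipsoids for outlier detection and conformal prediction [1, 2]. At a fixed Mahalanobis radius, the volume of the ellipsoid is proportional to $v(S)^{d/2}$. A constant-factor volume guarantee therefore needs $\varepsilon=O(1/d)$. At this accuracy, the approximation scheme of [1] has a quadratic exponent, like exact enumeration.

Model (1) describes data with measurement noise and permits clusters and outliers among the $u_i$. Our algorithm is affine invariant, so its bound also covers Gaussian samples with any mean and nonsingular covariance.

### 1.3 Relevant literature

Bernholt and Fischer [3] prove that MCD is NP-hard and solve it in polynomial time in fixed dimension. Wang and Xie [1] improve the exact bound to $O_d(n^{d(d+3)/2})$. They also introduce quadratic-form selection, which builds an auxiliary matrix from $O(d/\varepsilon)$ weighted observations and attains the ratio $e^\varepsilon$. Our algorithm repeatedly corrects such matrices by short signed sums. To our knowledge, no exact algorithm with exponent $o(d^2)$ was known for perturbed instances, and the optimality of the exponent $d/\varepsilon$ had not been studied.

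Smoothed analysis is due to Spielman and Teng [4]. Beier and Vöcking [5] and Röglin and Teng [6] extend the isolation lemma [7] to binary programs with perturbed linear objectives. Our counting argument belongs to this tradition, and our running-time guarantee has the form used in [5]. Kelner and Nikolova [8] treat low-rank quasi-concave minimization under a random rotation of the objective. Their exponent grows with the rank, which is of order $d^2$ for MCD. Bhaskara et al. [9] give a smoothed analysis of robust subspace recovery.

Hardt and Moitra [10] and Gao et al. [11] derive hardness of subspace recovery and confidence ellipsoids from small-set expansion. Those results exclude polynomial-time approximation on worst-case inputs. Our reduction also starts from a graph, but it encodes order $d^{3/2}$ vertices in dimension $d$ and survives Gaussian noise. The connection between dense subgraphs and random 3SAT is due to Feige [12].

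### 1.4 Summary of contributions

1. We develop a deterministic exact algorithm that refines auxiliary matrices over $O(\log n)$ rounds. It is correct on every input (Theorem 1).

2. We solve perturbed instances in time $n^{O(d^{3/2}/\sigma^3)}\delta^{-O(1)}$ with probability at least $1-\delta$. The algorithm does not need to know $\sigma$, $\delta$, or the $u_i$ (Theorem 2).

3. We reduce densest subgraph on order $d^{1+\alpha}$ vertices to approximating perturbed instances within $\exp(d^{-\alpha})$, for $0<\alpha\le1/2$ (Theorem 3). Under Hypothesis 1, the optimal exponent for $\sigma=1$ and $\varepsilon=d^{-\alpha}$, with any $\alpha>0$, is therefore $d\cdot\min\{1/\varepsilon,\sqrt d\}$ up to a factor $d^{o(1)}$.

**Organization.** Section 2 presents the algorithm, Section 3 analyzes it on perturbed instances, and Section 4 proves the lower bound. Section 5 concludes.

**Notation.** The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\gamma$, unless stated otherwise, and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\triangle$ for symmetric difference, and $x_+=\max\{x,0\}$. Running times count operations on real numbers. Logarithms, square roots, and symmetric eigendecompositions are assigned polynomial cost. Standard concentration and net estimates are taken from [13].

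## 2 Exact optimization by refining auxiliary matrices

As in [1], set $r=d+1$, $z_i=(v_i^\top,1)^\top$, and $Z_S=\sum_{i\in S}z_iz_i^\top$. Then $\det Z_S=h^r\det C_S$. The affine-hull test of [1, Proposition 1] decides whether $v^\star=0$, and solves that case, in time $n^{O(d)}$. We therefore assume $v^\star>0$, which implies $n\ge h>d$.

Let $f(S)=\log\det Z_S$. Fix an optimal subset $S^\star$, and write $f^\star=f(S^\star)$ and $Z^\star=Z_{S^\star}$. Let $P_h$ be the convex hull of the matrices $Z_S$ of feasible subsets.

### 2.1 Selection costs and neighborhoods

For $A\succ0$, define $q(x,A)=(x^\top,1)A^{-1}(x^\top,1)^\top$ and $q_i=q_i(A)=q(v_i,A)$. Sort the indices by $(q_i,i)$. Let $S(A)$ consist of the first $h$ indices, and let $\tau$ be the $h$th smallest cost. Put

$$F(S,A)=\sum_{i\in S}q_i(A)+\log\det A-r,\qquad F(A)=F(S(A),A).$$

If $\lambda_1,\dots,\lambda_r$ are the eigenvalues of $A^{-1}Z$, let $D(Z,A)=\sum_j(\lambda_j-1-\log\lambda_j)\ge0$. Every feasible $S$ satisfies

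$$F(S,A)=f(S)+D(Z_S,A)=F(A)+\sum_{i\in S\triangle S(A)}|q_i-\tau|. \tag{2}$$

For $\Gamma>0$, define the *neighborhood*

$$\mathcal N=\mathcal N(A,\Gamma)=\{S:\ |S|=h,\ F(S,A)\le F(A)+\Gamma\}.$$

The cheapest completion of a partial selection is found by sorting. Backtracking therefore lists $\mathcal N$ with polynomial work per member.

We need a computable measure of the size of $\mathcal N$. If index $i$ has sorted position $p$, its rank distance is $\rho_i=h+1-p$ for $p\le h$, and $\rho_i=p-h$ otherwise. Let $\beta_i(m)$ be the least positive integer $\beta$ with $\rho_i\le2^\beta m$. At most $2^{\beta+1}m$ indices have $\beta_i(m)=\beta$. Define $m$ as the least positive integer such that

$$\sum_{i\in S\triangle S(A)}\beta_i(m)\le m,\qquad\forall\,S\in\mathcal N. \tag{3}$$

Since $\beta_i(n)=1$, we have $m\le n$. Condition (3) is tested in polynomial time by a dynamic program that stores the least cost for each cardinality and each value of the integer sum. Finally, set

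$$\beta_i=\beta_i(m),\qquad t=\tau^2m^2/\Gamma .$$

### 2.2 Roots and children

For $M\succ0$, define

$$\|X\|_M=\|M^{-1/2}XM^{-1/2}\|_F,\qquad \mathcal K_M=\{A:\ M/5\preceq A\preceq M\}.$$

A *node* is a pair $(M,A)$ with $A\in\mathcal K_M$. Distances and projections at this node refer to $\|\cdot\|_M$. Projections onto $\mathcal K_M$ and onto $\{X:X\preceq M\}$ are computed by clipping eigenvalues.

We use the following Frank–Wolfe guarantee [14, Theorem 1]. Let $\mathcal C$ be closed and convex, and let $\mathcal Q$ be a polytope of diameter at most $R$. Then $j\ge1$ iterations minimize $\operatorname{dist}(\cdot,\mathcal C)^2$ over $\mathcal Q$ within additive error $4R^2/j$. Each iteration uses one projection onto $\mathcal C$ and one linear optimization over $\mathcal Q$.

**Roots.** Enumerate the positive definite matrices $M=\sum_iw_iz_iz_i^\top$ with $w_i\in\{0,\dots,4h\}$ and at most $9r$ nonzero weights. For each $M$, consider the convex hull of the $Z_S$ with $|S|=h$ and $S\subseteq\{i:q_i(M)\le1\}$. If it is nonempty, run $16h^2$ Frank–Wolfe iterations over it with $\mathcal C=\{X:X\preceq M\}$. The pair $(M,M)$ is a root if the output satisfies $X\preceq2M$. Consequently, every node $(M,A)$ descending from a root satisfies

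$$A\succeq X/10\quad\text{for some }X\in P_h. \tag{4}$$

**Children.** Given $(M,A)$ and $\Gamma$, let $E_i=-z_iz_i^\top$ for $i\in S(A)$, and $E_i=z_iz_i^\top$ otherwise. Define

$$\mathcal Q=\Big\{\sum_ix_iE_i:\ x\in[0,1]^n,\ \sum_ix_i\Big(\frac{\beta_i}m+\frac{(q_i-\tau)_+}\Gamma\Big)\le2\Big\}.$$

Linear optimization over $\mathcal Q$ is a fractional knapsack problem. Set

$$L=2\tau m+2\Gamma,\qquad \omega=\sqrt\Gamma/30,\qquad s=\lceil L^2/\omega^2\rceil .$$

Enumerate all averages $Y$ of $s$ matrices from $\{0\}\cup\{LE_i/q_i:i\in[n]\}$, with repetitions allowed. For each $Y$, run $16s$ Frank–Wolfe iterations over $\mathcal Q$ with $\mathcal C=\{Y\}$, and call the output $X_Y$. Greedily retain a maximal $\omega$-separated subset of these outputs. Each retained output gives a child $(M,A')$, where $A'$ is the projection of $Z_{S(A)}+X_Y$ onto $\mathcal K_M$.

**Algorithm 1** Exact MCD by refinement

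**Require:** Data points $v_1,\dots,v_n$ and cardinality $h$.
**Ensure:** An optimal subset.

1. If the affine-hull test finds a subset with value zero, return it.
2. Let $\mathcal L$ be the list of roots. Set $\Gamma\leftarrow r$ and the incumbent value $U\leftarrow+\infty$.
3. While $\mathcal L\ne\varnothing$:
   - (a) Update the incumbent and $U$ using $f(S(A))$ for every $(M,A)\in\mathcal L$.
   - (b) Delete the nodes with $F(A)>U+\Gamma$. Call the others *surviving*.
   - (c) At each surviving node with $m\le t\log n$, list $\mathcal N(A,\Gamma)$ and update the incumbent using its members.
   - (d) Replace $\mathcal L$ by the children of the other surviving nodes, and set $\Gamma\leftarrow\Gamma/4$.
4. Return the incumbent.

**Theorem 1** (Exact optimization by refinement)**.** *Algorithm 1 returns an optimal subset after $O(\log n)$ rounds. Every surviving node satisfies*

$$F(A)\le f^\star+2\Gamma,\qquad \tau\ge e^{-3}r/h. \tag{5}$$

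*If $\chi$ is the maximum of $\min\{m,t\log n\}$ over all surviving nodes, the running time is $\exp(O(d\log n+\chi))$.*

### 2.3 Proof of Theorem 1

We first verify the roots and the children.

**Lemma 1** (Roots)**.** *The roots are computed in time $n^{O(d)}$. Some root satisfies $Z^\star\in\mathcal K_M$ and $D(Z^\star,M)\le r$.*

*Proof.* The sparsification theorem of Batson, Spielman, and Srivastava [15] gives weights $w_i\ge0$ on $S^\star$, at most $9r$ of them nonzero, such that

$$Z^\star\preceq\sum_{i\in S^\star}w_iz_iz_i^\top\preceq4Z^\star .$$

The bottom-right entry gives $w_i\le4h$. Rounding the weights up to integers adds a matrix between $0$ and $Z^\star$. Hence an enumerated matrix satisfies $Z^\star\preceq M\preceq5Z^\star$.

For this $M$, every $i\in S^\star$ has $q_i(M)\le1$. Since $\|z_iz_i^\top\|_M=q_i(M)$, the polytope in the root test has diameter at most $2h$. It contains $Z^\star\in\mathcal C$. The output is therefore within distance one of $\mathcal C$, so it satisfies $X\preceq2M$.

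Finally, $D(Z^\star,M)\le r(\log5-4/5)\le r$, and at most $(n(4h+1))^{9r}$ matrices are enumerated. □

**Lemma 2** (Children)**.** *A node has at most $\exp(O(t+\Gamma\log n))$ children, and they are computed in time $n^{O(1+t+\Gamma)}$. If $S\in\mathcal N(A,\Gamma)$ and $Z_S\in\mathcal K_M$, some child satisfies $D(Z_S,A')\le\Gamma/4$.*

*Proof.* The time bound follows from $s=O(1+t+\Gamma)$. The rest of the proof has two steps.

**Step 1. Accuracy.** By (2) and (3), $X=Z_S-Z_{S(A)}$ belongs to $\mathcal Q$. Every vector $x$ in the definition of $\mathcal Q$ satisfies

$$\sum_ix_iq_i\le\tau\sum_ix_i+\sum_ix_i(q_i-\tau)_+\le L.$$

Thus $\mathcal Q$ lies in the convex hull of $0$ and the matrices $LE_i/q_i$. These matrices have norm at most $L$, because $A\preceq M$ gives $\|E_i\|_M\le q_i$.

We apply Maurey's sampling argument. Express $X$ as a convex combination of these matrices and draw $s$ of them independently with the corresponding probabilities. The average has mean squared error at most $L^2/s\le\omega^2$. Hence some enumerated $Y$ is within $\omega$ of $X$, and so is its projection $Y'$ onto $\mathcal Q$. The projection inequality and the Frank–Wolfe guarantee give

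$$\|X_Y-Y'\|_M^2\le\|X_Y-Y\|_M^2-\|Y'-Y\|_M^2\le\omega^2 .$$

Some retained output is therefore within $3\omega$ of $X$. Projection onto $\mathcal K_M$ does not increase the distance to $Z_S$, so the corresponding child has $\|Z_S-A'\|_M\le\sqrt\Gamma/10$.

For $Z,A'\in\mathcal K_M$, we have

$$D(Z,A')\le D(Z,A')+D(A',Z)=\operatorname{tr}\big(A'^{-1}(Z-A')Z^{-1}(Z-A')\big)\le25\|Z-A'\|_M^2 .$$

This proves $D(Z_S,A')\le\Gamma/4$.

**Step 2. Number of children.** Let $G$ be a standard Gaussian vector in the space of symmetric matrices with norm $\|\cdot\|_M$, and put $w=\mathbb E\max_{X\in\mathcal Q}\langle G,X\rangle_M$. Sudakov's inequality [13, Section 7.4] states that an $\omega$-separated subset of $\mathcal Q$ has at most $\exp(Cw^2/\omega^2)$ elements.

Each $\xi_i=\langle G,E_i\rangle_M/q_i$ is a centered Gaussian variable with variance at most one. For every $x$ in the definition of $\mathcal Q$,

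$$\sum_ix_iq_i|\xi_i|\le2\tau m+\tau\sum_i(|\xi_i|-\beta_i)_++2\Gamma\max_i|\xi_i|.$$

Regardless of the correlations, $\mathbb E\max_i|\xi_i|=O(\sqrt{\log n})$ and

$$\sum_i\mathbb E(|\xi_i|-\beta_i)_+\le\sum_{\beta\ge1}2^{\beta+1}m\,e^{-\beta^2/2}=O(m).$$

Hence $w=O(\tau m+\Gamma\sqrt{\log n})$, and $w^2/\omega^2=O(t+\Gamma\log n)$. □

*Proof of Theorem 1.* Call a node good if $Z^\star\in\mathcal K_M$ and $D(Z^\star,A)\le\Gamma$. We claim that each round starts with an optimal incumbent or a good node. Lemma 1 proves this for the first round. By (2), a good node satisfies

$$f^\star\le f(S(A))\le F(A)\le F(S^\star,A)\le f^\star+\Gamma .$$

It therefore survives, and its neighborhood contains $S^\star$. Either step (c) evaluates $S^\star$, or Lemma 2 supplies a good child. This proves the claim and shows that the output is optimal.

In both cases of the claim, $U\le f^\star+\Gamma$ after step (a). This gives the first inequality in (5). It follows that $D(Z_{S(A)},A)\le2\Gamma\le2r$ at each surviving node. By Jensen's inequality, the mean eigenvalue $\lambda$ of $A^{-1}Z_{S(A)}$ satisfies $\lambda-1-\log\lambda\le2$. Hence $\lambda\ge e^{-3}$, and $h\tau\ge r\lambda$ gives the second inequality.

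A node has children only if $\Gamma>\tau^2m\log n$. By (5), this requires $\Gamma>c/n^2$, so there are $O(\log n)$ rounds. Such a node also has $t\le\chi/\log n$. The values of $\Gamma$ sum to at most $4r/3$. Multiplying the bounds of Lemma 2 over the rounds gives $\exp(O(d\log n+\chi))$ nodes in total.

It remains to bound the work in step (c), where $m\le\chi$. By (3),

$$|\mathcal N|\le e^{2m}\prod_i(1+e^{-2\beta_i})\le\exp\Big(2m+\sum_{\beta\ge1}2^{\beta+1}m\,e^{-2\beta}\Big)\le e^{3m}.$$

Each node therefore takes time $\exp(O(d\log n+\chi))$. □

## 3 Running time under Gaussian perturbation

### 3.1 The smoothed bound

Interleave Algorithm 1 with exhaustive search and the zonotope enumeration of [1], and stop when one of them finishes. The two additional procedures handle small $n$, small $d$, and exponentially unlikely perturbations.

**Theorem 2** (Smoothed complexity)**.** *This deterministic algorithm solves every MCD instance exactly. For every perturbed instance (1) and every $\delta\in(0,1)$, its running time is at most*

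$$n^{Cd^{3/2}/\sigma^3}\,\delta^{-C}$$

*with probability at least $1-\delta$.*

The exponent arises as follows when $\sigma=1$. The threshold $\tau$ has order $d/n$, and the noise spreads the costs near $\tau$ over a relative range of order at least $d^{-1/2}$. This limits $m^2$ to order $n\sqrt d\,\Gamma/\tau$. Thus $t$ has order at most $d^{3/2}$, however small $\Gamma$ becomes.

### 3.2 Proof of Theorem 2

Write $\kappa=d^{3/2}/\sigma^3$. The first lemma converts a bound on $|\mathcal N|$ into a bound on $m$.

**Lemma 3** (Neighborhood size)**.** *We have $m\le1+8\log_2|\mathcal N|$.*

*Proof.* Assume $m'=m-1\ge1$, and write $\beta_i'=\beta_i(m')$. By minimality, some $S\in\mathcal N$ has $\sum_{i\in S\triangle S(A)}\beta_i'>m'$. Pair the $j$ indices of $S\setminus S(A)$ with those of $S(A)\setminus S$. Each exchange has nonnegative cost, so every subset of the exchanges gives a member of $\mathcal N$. Thus $|\mathcal N|\ge2^j$, which suffices if $j\ge m'/8$.

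Suppose $j<m'/8$. One of the two differences, say $J$, has $\sum_{i\in J}\beta_i'>m'/2$. Let $J'=\{i\in J:\beta_i'\ge3\}$. Replace each $i\in J'$ in turn by an index on the same side of position $h$ with rank distance at most $\rho_i$. Avoid $J\setminus J'$ and the earlier replacements. These replacements do not increase the cost.

Index $i$ has at least $2^{\beta_i'-1}m'-j\ge2^{\beta_i'-2}m'$ choices. Each resulting subset arises at most $|J'|!\le(m')^{|J'|}$ times. Hence

$$\log_2|\mathcal N|\ge\sum_{i\in J}(\beta_i'-2)>m'/4. \qquad\square$$

**Lemma 4** (Conditioning)**.** *If $n\ge C\kappa$, then with probability at least $1-2e^{-n}$,*

$$\sum_i\|v_i\|^2\le16nd\qquad\text{and}\qquad C_S\succeq c\sigma^2I\ \text{ for every feasible }S. \tag{6}$$

*Proof.* Gaussian concentration gives $(\sum_i\|g_i\|^2)^{1/2}\le\sqrt{nd}+\sqrt{2n}$ with probability at least $1-e^{-n}$. This implies the first inequality. It also makes every map $y\mapsto(y^\top C_Sy)^{1/2}$ Lipschitz with constant $R=4\sqrt{d/\gamma}$.

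Fix $S$, a unit vector $y$, and $\eta\in(0,1)$. The variable $(h\,y^\top C_Sy)^{1/2}/\sigma$ is the norm of a shifted standard Gaussian vector in dimension $h-1$. Multiplying the maximum Gaussian density by the volume of a ball gives

$$\mathbb P\big((y^\top C_Sy)^{1/2}\le2\eta\sigma\big)\le(C\eta)^{h-1}.$$

The unit sphere has an $(\eta\sigma/R)$-net with at most $(3R/(\eta\sigma))^d\le e^{Cn}\eta^{-d}$ points. The assumption on $n$ ensures $h-1-d\ge\gamma n/2$. A union bound over the net and all subsets gives failure probability at most $e^{Cn}\eta^{\gamma n/2}$. This is at most $e^{-n}$ for a small constant $\eta$. Outside the two failure events, $C_S\succeq\eta^2\sigma^2I$ for every $S$. □

The nodes depend on the perturbation, so we need a bound that holds for all auxiliary matrices at once. Fix $o\in\mathbb R^d$ and $a,\Gamma>0$. Call $T\subseteq[n]$ *critical for $(o,a,\Gamma)$* if, for every $J\subseteq T$, there are a feasible $S$ and a matrix $A\succ0$ such that

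$$S\cap T=J,\qquad F(S,A)\le f^\star+\Gamma,\qquad q_i(A)\ge q(o,A)+a\quad\forall\,i\in J. \tag{7}$$

**Lemma 5** (Critical sets)**.** *Let $\phi_i=2(\sqrt d+\|u_i-o\|/\sigma)$ and $\Phi=\sum_i\phi_i$. The expected number of critical sets is at most $\exp(6\sqrt{\Phi\Gamma/a})$.*

*Proof.* The proof has three steps.

**Step 1. Radial densities.** Condition on the directions of all $v_i-o$. The variables $x_i=\log(\|v_i-o\|/\sigma)$ remain independent. The density of $x_i$ is proportional to $e^{\psi(x)}$, where

$$\psi(x)=d\cdot x-\tfrac12(e^x-b)^2$$

for some $b$ with $|b|\le\|u_i-o\|/\sigma$. Its maximizer $x_*$ satisfies $e^{x_*}(e^{x_*}-b)=d$, so $e^{x_*}\le\theta:=|b|+\sqrt d$. For $x\le x_*$, we have $\psi''(x)=-2e^{2x}+be^x\ge-3\theta^2$. Therefore

$$\int e^{\psi}\ge e^{\psi(x_*)}\int_0^\infty e^{-3\theta^2y^2/2}\,dy\ge\frac{e^{\psi(x_*)}}{2\theta}.$$

The conditional density of $x_i$ is thus at most $\phi_i$.

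**Step 2. Comparing two realizations.** Fix $T$, and also condition on $x_i$ for $i\notin T$. Suppose $T$ is critical for two realizations $x,x'\in\mathbb R^T$. Both optimal values are finite by (7). Put $y_i=1-e^{-|x_i-x_i'|}$ and $J=\{i\in T:x_i<x_i'\}$.

Take $(S,A)$ satisfying (7) for $J$ under $x'$. Passing from $x'$ to $x$ replaces each $v_i$ with $i\in J$ by $(1-y_i)v_i+y_io$. No other point of $S$ moves. Since $q(\cdot,A)$ is convex, the cost of each $i\in J$ decreases by at least $ay_i$. Hence

$$f^\star(x)\le f^\star(x')+\Gamma-a\sum_{i:\,x_i<x_i'}y_i .$$

Exchanging $x$ and $x'$ and adding the two inequalities gives $\sum_{i\in T}y_i\le2\Gamma/a$.

**Step 3. Summation.** If a critical realization exists, fix one as $x'$, and let $x$ be random. Step 1 gives $\mathbb P(y_i\le y)\le4\phi_iy$ for all $y\ge0$. Indeed, $-\log(1-y)\le2y$ for $y\le1/2$, and the bound exceeds one for $y>1/2$. Thus $\mathbb Ee^{-\lambda y_i}\le4\phi_i/\lambda$ for every $\lambda>0$. Step 2 and Markov's inequality yield

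$$\mathbb P(T\text{ is critical})\le e^{2\lambda\Gamma/a}\prod_{i\in T}\frac{4\phi_i}\lambda .$$

This bound does not depend on the conditioning. Its sum over $T$ is at most $\exp(2\lambda\Gamma/a+4\Phi/\lambda)$. Take $\lambda=\sqrt{2a\Phi/\Gamma}$. □

*Proof of Theorem 2.* Exhaustive search meets the bound if $n<C\kappa$ or $\delta<4e^{-n}$. Zonotope enumeration meets it if $d$ is bounded by a constant. We exclude these cases. Then (6) holds with probability at least $1-\delta/2$.

**Step 1. Thresholds and centers.** Assume (6), and consider a surviving node with $X$ as in (4). The matrix $X/h$ is the augmented moment matrix of a mixture of uniform distributions on feasible subsets. This mixture has covariance $\Sigma\succeq c\sigma^2I$ and mean $\mu$ with $\|\mu\|\le R=4\sqrt{d/\gamma}$. Block inversion gives

$$q(x,A)\le10\,q(x,X)\le\frac{10}h\Big(1+\frac{\|x-\mu\|^2}{c\sigma^2}\Big). \tag{8}$$

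At least $(1-\gamma)n\ge h$ data points have norm at most $R$. Together with (5), this gives

$$cd/n\le\tau\le Cd/(\sigma^2n). \tag{9}$$

Fix in advance a $c_1\sigma\sqrt d$-net $\mathcal O$ of the ball of radius $R$, with $|\mathcal O|\le(C/\sigma)^d$. For small $c_1$ and large $d$, (5) and (8) show that the net point $o$ nearest to $\mu$ has $q(o,A)\le\tau/4$. Let $a$ be the power of two in $(\tau/8,\tau/4]$. By (9), $a$ belongs to a deterministic set of size $O(\log(2/\sigma))$.

**Step 2. A uniform count.** Every $o\in\mathcal O$ has $n\le\Phi\le Cn\sqrt d/\sigma$. Apply Lemma 5 and Markov's inequality to all triples $(o,a,3\Gamma)$, with $\Gamma$ ranging over the $O(\log n)$ possible rounds. With probability at least $1-\delta/2$, each triple has at most

$$\exp\big(6\sqrt{3\Phi\Gamma/a}+b\big)$$

critical sets, where $b=C\big(d\log(2/\sigma)+\log(n/\delta)\big)$. Assume this event as well.

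**Step 3. The size of each neighborhood.** At a surviving node, let $H=\{i:q_i\ge\tau/2\}$. A family *shatters* $T$ if its intersections with $T$ include every subset of $T$. Pajor's lemma [16] states that a finite family shatters at least as many sets as it has members.

Every $S\in\mathcal N$ has $F(S,A)\le f^\star+3\Gamma$, and every $i\in H$ has $q_i\ge q(o,A)+a$. Hence each set shattered by $\{S\cap H:S\in\mathcal N\}$ is critical for $(o,a,3\Gamma)$. Step 2 therefore bounds the number of distinct intersections $S\cap H$.

All indices outside $H$ belong to $S(A)$. By (2), a member of $\mathcal N$ omits at most $j=2\Gamma/\tau$ of them. The number of ways to do so is at most

$$\inf_{\lambda>0}e^{\lambda j}(1+e^{-\lambda})^n\le\inf_{\lambda>0}e^{\lambda j+n/\lambda}=e^{2\sqrt{nj}}.$$

Multiplying the two counts and applying Lemma 3 gives

$$m\le C\big(\sqrt{\Phi\Gamma/\tau}+b\big).$$

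If the first term is the larger, then $t=\tau^2m^2/\Gamma\le C\tau\Phi\le C\kappa$ by (9). Otherwise $m\le Cb$. In both cases,

$$\min\{m,t\log n\}\le C\big(\kappa\log n+\log(1/\delta)\big).$$

Theorem 1 completes the proof. □

## 4 Optimality of the exponents

### 4.1 Reduction from densest subgraph

The densest $k$-subgraph value of a graph is the maximum number of edges induced by $k$ vertices.

**Theorem 3** (Reduction to perturbed instances)**.** *Fix $\alpha\in(0,1/2]$, an integer $\Delta\ge1$, and $\eta>0$. Suppose that, on every perturbed instance with $\sigma=1$, $h=n/2$, and $n\le d^6$, an algorithm returns a subset with $v(S)\le\exp(d^{-\alpha})v^\star$ within time $\mathcal T(d)$ with probability at least $3/4$.*

*Then the densest $k$-subgraph value of any $N$-vertex graph of maximum degree at most $\Delta$ can be estimated within $\eta N$, with probability at least $2/3$, in time $\mathcal T(d)+\operatorname{poly}(N)$ for some $d=O_{\Delta,\eta}(N^{1/(1+\alpha)})$.*

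The reduction is unconditional. To obtain a lower bound from it, we use an assumption on random formulas. An algorithm *refutes* random 3SAT if it rejects a $1-o(1)$ fraction of the formulas with probability at least $2/3$, and rejects each satisfiable formula with probability at most $1/3$.

**Hypothesis 1.** *For every $\zeta>0$ and every sufficiently large integer $\nu$, no randomized algorithm refutes random 3SAT with $\ell$ variables and $\nu\ell$ clauses in time $\exp(O(\ell^{1-\zeta}))$.*

This is a quantitative strengthening of Feige's polynomial-time hypothesis [12]. It is supported by linear lower bounds on the degree of sum-of-squares refutations [17]. We allow polynomial slack in the exponent, as in the replacement for the exponential time hypothesis discussed in [18]. Time is measured in the same model as for the MCD algorithm.

**Corollary 1** (Optimal tradeoff)**.** *Assume Hypothesis 1, and fix $\alpha\in(0,1/2]$ and $\zeta\in(0,1)$. No algorithm attains the ratio $\exp(d^{-\alpha})$ with probability $3/4$ in time $n^{O(d^{1+\alpha-\zeta})}$ on all perturbed instances with $\sigma=1$ and $h=n/2$. In particular, no algorithm solves these instances exactly with probability $3/4$ in time $n^{O(d^{3/2-\zeta})}$.*

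The first statement matches the approximation scheme of [1], and the second matches Theorem 2.

### 4.2 Proof of Theorem 3

*Proof.* We first arrange that $k=N/2$. Add $N$ disjoint cliques with $2\Delta+1$ vertices each, and increase $k$ by the number of added vertices. Omitting $j$ clique vertices loses at least $j\Delta$ edges, whereas $j$ further original vertices gain at most $j\Delta$. The optimum therefore increases by exactly the number of added edges. Now add isolated vertices until $k$ is half the number of vertices. The order grows by a factor $O(\Delta)$, so we rename it $N$ and rescale $\eta$.

Set $d=\lceil(KN)^{1/(1+\alpha)}\rceil$ for a constant $K\ge1$ chosen below. We may assume that $N$ is large. Then $d=o(N)$ and $N\le d^{3/2}$. The implied constants in the following steps do not depend on $K$ or $\Delta$.

**Step 1. Construction.** Choose unit vectors $b_1,\dots,b_N\in\mathbb R^N$ with inner product $1/\Delta$ on edges and zero on other pairs. They exist because the prescribed Gram matrix lies between $0$ and $2I$. Draw a $d\times N$ standard Gaussian matrix $G$, and put $x_j=Gb_j/2$. With probability $1-o(1)$, we have $\|G\|\le3\sqrt N$ and

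$$\max_j\|x_j\|^2\le d,\qquad \frac1N\sum_jx_jx_j^\top\preceq5I. \tag{10}$$

Let the unperturbed data contain $d^4$ copies of each $x_j$, and add standard Gaussian noise. Conditional on any $G$ satisfying (10), this is a perturbed instance with $n=Nd^4\le d^6$ and $h=n/2$.

For $p\in[0,1]^N$ with $\sum_jp_j=k$, define

$$B_p=\frac1k\sum_jp_jb_jb_j^\top,\qquad \Sigma_p=I+\tfrac14GB_pG^\top,\qquad \Psi(p)=\log\det\Sigma_p .$$

Then $\operatorname{tr}B_p=1$ and $\|B_p\|\le4/N$. Since $\Psi$ is concave, it attains its minimum at the indicator vector of a $k$-element set $J$. We identify $J$ with this vector.

**Step 2. The effect of the noise.** Fix $G$ satisfying (10), and put $Y_i=v_iv_i^\top-u_iu_i^\top-I$. For symmetric $V$ with $\|V\|_F=1$,

$$\frac1n\sum_i\mathbb E\langle Y_i,V\rangle^2=\frac4n\sum_i\|Vu_i\|^2+2\le22 .$$

Also $\mathbb E\|Y_i\|_F^4=O(d^4)$. By independence, the operator $n^{-1}\sum_iY_i\otimes Y_i$ has expected squared Hilbert–Schmidt distance $O(d^4/n)=o(1)$ from its mean. Its norm is therefore at most $23$ with probability $1-o(1)$. On this event, Cauchy–Schwarz gives

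$$\Big\|\frac1h\sum_{i\in S}Y_i\Big\|_F\le\sqrt{46}\qquad\text{for every feasible }S.$$

Given $S$, let $p_j$ be the selected fraction of the copies of $x_j$. Then

$$C_S+\bar v_S\bar v_S^\top=\Sigma_p+\frac1h\sum_{i\in S}Y_i .$$

The right side has operator norm $O(1)$, so $\|\bar v_S\|=O(1)$ and $\|C_S-\Sigma_p\|_F=O(1)$. By Lemma 4, all $C_S$ satisfy $C_S\succeq cI$ with probability $1-o(1)$. On the convex set $\{X:X\succeq cI\}$, the function $\log\det$ is $O(\sqrt d)$-Lipschitz in the Frobenius norm. Every indicator vector $J$ arises from a feasible subset. Hence

$$d\log v^\star=\min_{|J|=k}\Psi(J)+O(\sqrt d). \tag{11}$$

**Step 3. Recovering the edge count.** Fix a set $J$ inducing $e(J)$ edges, and regard $G$ as random. Let $W=GB_JG^\top-I$, so that $\Sigma_J=\frac54(I+W/5)$. Diagonalizing $B_J$ gives $\mathbb EW=0$ and

$$\mathbb E\operatorname{tr}W^2=d(d+1)\operatorname{tr}B_J^2=d(d+1)\Big(\frac1k+\frac{2e(J)}{\Delta^2k^2}\Big).$$

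Bernstein's inequality and a net of the sphere give

$$\|W\|\le C\Big(\sqrt{\frac{d+y}N}+\frac{d+y}N\Big)$$

with probability at least $1-e^{-y}$, for every $y>0$. Thus $\mathbb E\|W\|^3=O((d/N)^{3/2})$. We have $W\succeq-I$, and $|\log(1+x)-x+x^2/2|\le|x|^3$ for $x\ge-1/5$. It follows that

$$\mathbb E\Psi(J)=d\log\frac54-\frac{d(d+1)}{50k}-\frac{d(d+1)}{25\Delta^2k^2}\,e(J)+O\big(d^{5/2}N^{-3/2}\big). \tag{12}$$

For a matrix $X$ with $d$ rows, the gradient of $\log\det(I+XX^\top)$ is $2(I+XX^\top)^{-1}X$. Its singular values are at most one, so its Frobenius norm is at most $\sqrt d$. Taking $X=GB_J^{1/2}/2$ shows that $\Psi(J)$ is $\sqrt{d/N}$-Lipschitz in $G$. Gaussian concentration gives

$$\mathbb P\big(|\Psi(J)-\mathbb E\Psi(J)|>2\sqrt d\big)\le2e^{-2N}.$$

With probability $1-o(1)$, no set $J$ has such a deviation.

The assumed algorithm determines $d\log v^\star$ within $d^{1-\alpha}$, and $\sqrt d\le d^{1-\alpha}$. Solving (11) and (12) for $\max_Je(J)$ gives an estimate with error

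$$O\Big(\frac{\Delta^2N^2}{d^{1+\alpha}}+\Delta^2\sqrt{dN}\Big)=O\Big(\frac{\Delta^2N}K\Big)+o(N).$$

Choose $K$ so that this is at most $\eta N$. The success probability is at least $3/4-o(1)$. □

### 4.3 Proof of Corollary 1

*Proof.* Set $\epsilon=10^{-3}$, let $\nu$ be a large multiple of $40$, and write $Q=\nu\ell$. We use the following result of Feige [12, proof of Theorem 2]. For large $\nu$, almost all formulas pass a polynomial-time test with this property: every satisfiable formula that passes has an assignment making all three literals true in at least $(1/4-\epsilon)Q$ clauses.

Call a literal heavy if it occurs more than $3\nu$ times. We also test that heavy literals have at most $\epsilon Q$ occurrences in total. For large $\nu$, almost all formulas pass, by the Chernoff and bounded-difference inequalities. We never reject a formula that fails a test.

Create one vertex for each clause and $s=\nu/40$ vertices for each literal. Join each clause to all copies of its literals that are not heavy. The graph has $21Q/20$ vertices and maximum degree at most $3\nu$. Set $k=11Q/40$.

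Suppose the formula is satisfiable and passes the tests. Select the $Q/40$ copies of the true literals and the $Q/4$ clauses with the most true literals. They induce at least $(3/4-4\epsilon)sQ=0.746\,sQ$ edges.

Now consider a random formula. Hoeffding's inequality and a union bound over $4^\ell$ sets show that, for large $\nu$ and with probability $1-o(1)$, every set comprising a fraction $\rho$ of the literals contains at most $(\rho^3+\epsilon)Q$ clauses. Copies of a literal have the same neighbors. Hence some densest $k$-subgraph contains all or none of the copies of each literal, with at most one exception.

If it contains all copies of a fraction $\rho$ of the literals, it has at most $\theta Q$ clause vertices, where $\theta=11/40-\rho/20$. Its number of edges is at most

$$sQ\min\{3\theta,\ 2\theta+\rho^3+\epsilon\}+O_\nu(1).$$

For $\rho\ge0.6$, the first term of the minimum is at most $0.735$. For $\rho\le0.6$, the second is at most $0.707$.

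An estimate with a sufficiently small constant $\eta$ in Theorem 3 separates the two cases. If $\mathcal T(d)=\exp(O(d^{1+\alpha-\zeta}\log d))$, the resulting refutation algorithm takes time $\exp(O_\nu(\ell^{1-\zeta/2}))$. This contradicts Hypothesis 1. The statement on exact algorithms is the case $\alpha=1/2$. □

## 5 Conclusion and research directions

At a fixed noise level, exact MCD has a running-time exponent of the same order as approximation within $\exp(d^{-1/2})$. Under Hypothesis 1, the exponent must grow as $d/\varepsilon$ until this accuracy is reached, up to a factor $d^{o(1)}$.

These results concern the growth of the exponent, and the constants in Algorithm 1 are too large for practical use. We have not shown that the factor $\sigma^{-3}$ is necessary. Replacing it by $\sigma^{-1}$ would extend the improvement over enumeration from $\sigma\gg d^{-1/6}$ to $\sigma\gg d^{-1/2}$. It also remains open whether the lower bound follows from a worst-case assumption on 3SAT.

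## References

[1] J. Wang and W. Xie. Computing the minimum covariance determinant. Preprint.

[2] P. J. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 41:212–223, 1999.

[3] T. Bernholt and P. Fischer. The complexity of computing the MCD-estimator. *Theoretical Computer Science*, 326:383–398, 2004.

[4] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[5] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[6] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proceedings of FOCS*, 2009.

[7] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

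[8] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *Proceedings of FOCS*, 2007.

[9] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. In *Proceedings of FOCS*, 2019. arXiv:1811.12361.

[10] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *Proceedings of COLT*, 2013.

[11] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

[12] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, pages 534–543, 2002.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proceedings of ICML*, 2013.

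[15] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

[16] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

[17] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.

[18] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
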